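\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Tq}{T_{\mathrm q}}
\newcommand{\Tg}{T_{\mathrm g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title{Newton-Type Updates in DISH: Tight Rates for Distributed Hybrid Primal-Dual Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study DISH, the distributed primal-dual framework of Niu and Wei in which agents choose between gradient-type and Newton-type updates. We ask whether the Newton-type updates are faster once every variant is optimally tuned. Let $\kappa$ and $\chi$ be the condition numbers of the objectives and of the network. Up to absolute constants, the all-gradient method has worst-case time constant $\kappa+\chi\sqrt\kappa$. We show that the all-Newton method has time constant $(\kappa(\chi-1))^{2/3}+\chi\sqrt\kappa$ on quadratics. This improves on the gradient method, but dropping the dual Newton-type update improves it further. On general smooth strongly convex functions the order reverses: the time constant of the all-Newton method is $\kappa\chi^{1/3}+\chi\sqrt\kappa$. The same expression is tight when agents switch types arbitrarily, even on quadratics. The upper bounds hold on every network and replace a guarantee of order at least $\kappa^2\chi$. The lower bounds hold on every vertex-transitive network.
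\end{abstract}

\section{Introduction}
In many learning and sensing systems, $n$ agents hold private data and exchange messages only along the edges of a connected graph. Their common task is to solve
\begin{equation}\label{prob}
\min_{\omega\in\RR^d}\ \sum_{i=1}^n f_i(\omega),
\end{equation}
where only agent $i$ knows $f_i$. The DISH framework \cite{dish} solves Problem \ref{prob} by primal and dual steps on an augmented Lagrangian. An agent that can afford second-order computation multiplies its primal step by the inverse of a regularized local Hessian, and its dual step by that Hessian itself. The second rule is the distinctive feature of DISH. It comes from an approximation of the dual Newton step, which is argued in \cite{dish} to be good on nearly complete graphs or with similar data.

The analysis in \cite{dish} uses only eigenvalue bounds on the update matrices, so it cannot tell whether these particular matrices help. We ask: \emph{after optimal tuning, how much faster or slower do the Newton-type updates make DISH?}

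Table \ref{tab} gives the answer. A time constant $T$ means that the error decays like $(1-1/T)^k$ in the number $k$ of communication rounds.

\begin{table*}[t]
\caption{Optimally Tuned Worst-Case Time Constants, up to Absolute Factors}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Variant & Primal / dual updates & Quadratic objectives & General objectives\\ \hline
DISH-G & gradient / gradient & $\kappa+\chi\sqrt\kappa$ & $\kappa+\chi\sqrt\kappa$\\
DISH-P & Newton / gradient & $\chi\sqrt\kappa$ & $\kappa\chi^{1/3}+\chi\sqrt\kappa$\\
DISH-N & Newton / Newton & $(\kappa(\chi-1))^{2/3}+\chi\sqrt\kappa$ & $\kappa\chi^{1/3}+\chi\sqrt\kappa$\\
DISH-S & arbitrary switching & $\kappa\chi^{1/3}+\chi\sqrt\kappa$ & $\kappa\chi^{1/3}+\chi\sqrt\kappa$\\ \hline
\end{tabular}
\end{table*}

\vskip4pt
\noindent\textbf{Related Works.}
The rate stated in \cite{dish} has a time constant of order at least $\kappa^2\chi$. The follow-up paper \cite{grand} extends that two-timescale analysis to general gradient-related directions. Other hybrid methods include FedHybrid \cite{fedhybrid} for server-client networks and the asynchronous method HIPPO \cite{hippo}. ESOM \cite{esom} and DQM \cite{dqm} use Hessians in the primal space only, and PD-QN \cite{pdqn} uses quasi-Newton matrices in both spaces. These works prove upper bounds. Tian, Chai, and Xu \cite{tian} recently found exact worst-case rates for two gradient tracking methods with a fixed scalar stepsize. Our DISH-G row is a result of that kind. It serves as a baseline, as does the quadratic entry for DISH-P. We know of no earlier tight rate for the dual Newton-type update. Our lower bounds concern DISH only, since accelerated methods reach the order $\sqrt{\kappa\chi}$ \cite{scaman}.

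Several tools are borrowed. Lyapunov functions with a primal-dual cross term appear in \cite{quli}. Our main upper bound uses a Zames--Falb multiplier \cite{zf} with exponential weights, as in \cite{lrp,mse}. We choose it to act like a half-order time derivative, an idea from parabolic equations \cite{kaplan}. The matching lower bound uses parametric resonance, which Baelde \cite{baelde} studied in primal-dual learning with oscillating constraints. It also uses the resisting-oracle idea \cite{ny}.

\vskip4pt
\noindent\textbf{Contributions.} We prove three main results.
\begin{itemize}
\item We determine the rate of DISH-N on quadratics. The dual Newton-type update never improves the worst-case order, and we identify exactly when it worsens it.
\item We prove a time constant $O(\kappa\chi^{1/3}+\chi\sqrt\kappa)$ for every sequence of update types, with no continuity assumption on the Hessians.
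\item We show that DISH-N cannot be tuned to beat this bound. It can therefore be polynomially slower than DISH-G, although no agent ever changes type.
\end{itemize}

\vskip4pt
\noindent\textbf{Notations.}
We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. Norms are Euclidean or spectral. For $M\succeq0$, let $\ip xy_M=\ip x{My}$ and $\|x\|_M^2=\ip xx_M$. A superscript $+$ marks the next iterate.

\section{Preliminaries}
This section fixes the problem class and the error measure.

\vskip4pt
\noindent\textbf{Network.} Let $Z$ be the consensus matrix of a network with $n\ge2$ agents, and let $W_0=I_n-Z$.
\begin{assumption}\label{ass:net}
The matrix $W_0$ is symmetric and positive semidefinite, its null space is spanned by the all-ones vector, and $\|W_0\|=1$.
\end{assumption}
The last condition is obtained by rescaling the edge weights. Let $1/\chi$ be the smallest positive eigenvalue of $W_0$. We set $W=W_0\otimes I_d$ and denote by $\Pi$ the orthogonal projector onto its range. The network is \emph{vertex-transitive} if the permutations preserving $W_0$ act transitively on the agents. Rings, tori, hypercubes, and complete graphs with uniform weights are examples, and weighted examples on four nodes realize every $\chi\ge1$.

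\vskip4pt
\noindent\textbf{Objectives.} Fix $0<s\le\ell$ and let $\kappa=\ell/s$.
\begin{assumption}\label{ass:f}
Each $f_i$ is twice differentiable, and $sI\preceq\nabla^2f_i\preceq\ell I$ everywhere.
\end{assumption}
Both assumptions hold throughout. Let $\cF$ be the class of such objectives in all dimensions $d$, and let $\cF_{\mathrm q}$ be its quadratic members. For $x=(x_1,\dots,x_n)\in\RR^{nd}$, put $f(x)=\sum_if_i(x_i)$. Problem \ref{prob} amounts to minimizing $f$ subject to $Wx=0$. Let $x^*$ be the solution and let $W\lambda^*=-\nabla f(x^*)$. We measure the error by
\[
E^k=\|x^k-x^*\|+\|W(\lambda^k-\lambda^*)\|/\ell .
\]

\section{Algorithm}
\subsection{Four Variants of DISH}
Given a penalty $\mu\ge0$, DISH performs
\begin{equation}\label{dish}
\begin{aligned}
x^{k+1}&=x^k-P^k\big(\nabla f(x^k)+W\lambda^k+\mu Wx^k\big),\\
\lambda^{k+1}&=\lambda^k+Q^kWx^k .
\end{aligned}
\end{equation}
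The matrices $P^k,Q^k$ are block diagonal and include the stepsizes. With $D_i^k=\nabla^2f_i(x_i^k)+\mu I$, the blocks of agent $i$ are
\begin{align*}
\text{Gradient-type: }&P_i^k=a_GI,&&Q_i^k=b_GI;\\
\text{Newton-type: }&P_i^k=a_N(D_i^k)^{-1},&&Q_i^k=b_ND_i^k .
\end{align*}
A \emph{tuning} is a choice of $\mu$ and of the four positive stepsizes. In DISH-G all updates are gradient-type, and in DISH-N all are Newton-type. In DISH-P, which resembles ESOM-0, the primal updates are Newton-type and the dual updates are gradient-type. In DISH-S each agent may pick either type in each space at each iteration.

\subsection{Time Constants}
For a given variant and class, we call $T\ge1$ \emph{admissible} if some tuning and some $C<\infty$ give
\begin{equation}\label{rate}
E^k\le C(1-1/T)^kE^0
\end{equation}
for all $k$, all objectives in the class, all initial points, and all choices of types that the variant allows. The tuning and $C$ may depend on $s$, $\ell$, and $W_0$. We write $\Tq$ and $\Tg$ for the infima of the admissible values on $\cF_{\mathrm q}$ and $\cF$, with the variant as argument. In our upper bounds $C$ is polynomial in $\kappa$ and $\chi$. Our lower bounds allow any $C$.

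\section{Theoretical Convergence}
We begin with three lemmas, then treat quadratic and general objectives in turn. Complete proofs are in the appendices.

\vskip4pt
\noindent\textbf{Fixed Update Matrices.} The first lemma gives a rate when the matrices in \eqref{dish} do not change.
\begin{lemma}\label{lem:fixed}
Let $P^k=D^{-1}$ and $Q^k=Q$ with $D,Q\succ0$, and set $K=WQW$. Suppose that every matrix $M=\nabla^2f(x)+\mu W$ satisfies
\begin{gather*}
50K\preceq M\preceq D\preceq T_0M,\\
\Pi D\Pi\preceq T_0M,\qquad \Pi M\Pi\preceq T_0K .
\end{gather*}
Then \eqref{rate} holds with $T\lesssim T_0$. The constant $C$ is polynomial in the extreme positive eigenvalues of $D/\ell$ and $K/\ell$ and their inverses.
\end{lemma}

\vskip4pt
\noindent\textbf{Test Problems.} Identical scalar objectives give four necessary conditions.
\begin{lemma}\label{lem:scalar}
Let $d=1$, $f_i(x)=hx^2/2$, $P^k=\alpha I$, and $Q^k=\beta I$. If \eqref{rate} holds for all initial points, then
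\[
\alpha h\ge\frac1T,\quad \alpha(h+\mu)\le4,\quad \beta\le h+\mu,\quad \chi^2h\le2T\beta .
\]
\end{lemma}
The new exponents come from Hessians whose eigenvectors rotate from agent to agent. Such Hessians can couple any two eigenvalues of the network.
\begin{lemma}\label{lem:modes}
Let the network be vertex-transitive, and let $\hat W=\diag\{w_1,w_2\}$ for two eigenvalues of $W_0$. Let $\hat H\in\RR^{2\times2}$ be symmetric with spectrum in $[s,\ell]$. There exist an objective $f_i(x)=x^\top H_ix/2$ in $\cF_{\mathrm q}$ and matrices $B_i\in\RR^{d\times2}$ with orthonormal columns such that
\[
H_iB_i=B_i\hat H,\qquad \textstyle\sum_j(W_0)_{ij}B_j=B_i\hat W .
\]
Hence, if all agents use the same update rule, the states $x_i=B_i\xi$, $\lambda_i=B_i\nu$ are invariant, and $(\xi,\nu)$ follows \eqref{dish} with Hessian $\hat H$ and network matrix $\hat W$.
\end{lemma}

\vskip4pt
\noindent\textbf{Quadratic Objectives.}
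\begin{theorem}[Rate of DISH-N on Quadratics]\label{thm:q}
On every vertex-transitive network,
\[
\Tq(\mathrm N)\asymp\big(\kappa(\chi-1)\big)^{2/3}+\chi\sqrt\kappa,
\]
while $\Tq(\mathrm P)\asymp\chi\sqrt\kappa$ and $\Tq(\mathrm G)\asymp\Tg(\mathrm G)\asymp\kappa+\chi\sqrt\kappa$. The upper bounds hold on every network.
\end{theorem}
The exponent $2/3$ arises because communication can move a vector from a stiff direction of one agent to a flat direction of its neighbor. For $s\le\mu\le\ell$, the dual Newton-type update then loses a factor $\ell/\mu$ twice, once in its largest stable stepsize and once in its slowest mode. A larger penalty repairs this, but makes the consensus mode take time $\mu/s$. The optimal $\mu$ balances the two effects.

\vskip4pt
\noindent\textbf{General Objectives.} Now the Newton-type matrices vary along the trajectory, even when no agent changes type.
\begin{theorem}[Rate of DISH-N and DISH-S]\label{thm:g}
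On every vertex-transitive network,
\[
\Tg(\mathrm N),\ \Tg(\mathrm P),\ \Tg(\mathrm S),\ \Tq(\mathrm S)\ \asymp\ \kappa\chi^{1/3}+\chi\sqrt\kappa .
\]
The upper bounds hold on every network. For absolute constants $a$ and $C_0$, they are attained by
\begin{equation}\label{tuning}
\begin{gathered}
\mu=C_0\big(\ell\chi^{1/3}+\chi\sqrt{s\ell}\big),\\
a_G=a/\mu,\quad b_G=a\mu,\quad a_N=b_N=a .
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch of Theorem \ref{thm:g}]
The argument has three steps.

\vskip2pt
\noindent\textit{Step 1: Tolerating Small Variations.} Under \eqref{tuning}, the two types differ by a relative amount of at most $\ell/\mu$. We show that any variation of this size preserves the order of the rate.
\begin{proposition}\label{prop:robust}
There are absolute constants $a,C_0>0$ with the following property. Let $\mu$ be as in \eqref{tuning}, and suppose that for all $k$,
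\[
\Big\|\frac\mu aP^k-I\Big\|\le\frac\ell\mu,\qquad\Big\|\frac{Q^k}{a\mu}-I\Big\|\le\frac\ell\mu .
\]
Then \eqref{rate} holds on $\cF$ with $T\lesssim\mu/s$.
\end{proposition}

\vskip2pt
\noindent\textit{Step 2: Exciting a Resonance.} Let $\epsilon=\ell/(\ell+\mu)$. By Lemma \ref{lem:scalar}, fixed scalar steps $(\alpha,\beta)$ that achieve \eqref{rate} on $\cF_{\mathrm q}$ satisfy
\begin{equation}\label{nec}
\alpha s\ge\frac1T,\ \ \alpha(\ell+\mu)\le4,\ \ \beta\le s+\mu,\ \ \chi^2\ell\le2T\beta .
\end{equation}
If $T$ is too small, relative variations of order $\epsilon$ in these steps destroy convergence.
\begin{proposition}\label{prop:res}
There is an absolute constant $c_0>0$ such that the following holds whenever \eqref{nec} holds and $T\le c_0\epsilon^2\kappa\chi$. There are two symmetric matrices $\hat H\in\RR^{2\times2}$ with spectra in $[s,\ell]$, whose entries $\hat H_{22}$ differ by at least $\ell/22$, and each has this property.

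Let $(\alpha',\beta')$ be positive with $\alpha'\le2\alpha$. Suppose that the larger of $\beta/\alpha$ and $\beta'/\alpha'$, divided by the smaller, lies in $[1+\epsilon/50,4]$. Then iteration \eqref{dish} with Hessian $\hat H$ and $\hat W=\diag\{0,1/\chi\}$ has $E^k\not\to0$ for some initial point and some sequence of scalar steps from $\{(\alpha,\beta),(\alpha',\beta')\}$.
\end{proposition}

\vskip2pt
\noindent\textit{Step 3: Producing the Variations.} In DISH-S, the variations come from switching the dual type. In DISH-N and DISH-P, the objective itself produces them.
\begin{lemma}\label{lem:hess}
Let $s<\ell$, and suppose that a tuning of DISH-N or DISH-P satisfies \eqref{rate} on $\cF$. Then \eqref{rate} also holds on every objective $f_i(x)=x^\top H_ix/2$ in $\cF_{\mathrm q}$ when $D_i^k$ is replaced by $(h_k+\mu)I$, for any sequence $h_k\in[s,\ell]$.
\end{lemma}
Thus every admissible $T$ satisfies $T\gtrsim\epsilon^2\kappa\chi$. Since \eqref{nec} also gives $T\gtrsim\kappa/\epsilon$, we obtain $T^3\gtrsim\kappa^3\chi$.
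\end{proof}

The theorems give the following comparison.
\begin{corollary}\label{cor}
On vertex-transitive networks,
\[
1\lesssim\frac{\Tq(\mathrm N)}{\Tq(\mathrm P)}\lesssim\kappa^{1/6},\qquad
1\lesssim\frac{\Tg(\mathrm N)}{\Tg(\mathrm G)}\lesssim\kappa^{1/6}.
\]
The upper ends are attained at $\chi=2$ and $\chi=\sqrt\kappa$, respectively. The first ratio stays bounded exactly when $\chi-1\lesssim\kappa^{-1/4}$ or $\chi\gtrsim\sqrt\kappa$.
\end{corollary}

The condition $\chi-1\lesssim\kappa^{-1/4}$ quantifies how nearly complete a well-connected graph must be for the dual Newton-type update to do no harm. There is no conflict with the speedups observed in \cite{dish}, where all agents share the same badly scaled directions. With $\mu=0$, DISH-N is invariant under a common linear change of variables, so shared bad scaling does not slow it down.

We also note that the stepsizes in the theorem of \cite{dish} give DISH-G a dual step $\beta\lesssim s^2/\ell$. Lemma \ref{lem:scalar} then forces $T\gtrsim\kappa^2\chi^2$, so the spectral gap in the rate stated there should be squared. Our proofs do not use that theorem.

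\section{Final Remarks and Future Work}
We have determined the optimally tuned rates of four variants of DISH. In the worst case, the gain from local Hessians comes entirely from the primal update on quadratics. When Hessians or types vary over time, the term $\kappa$ of the gradient method grows to $\kappa\chi^{1/3}$, and no further.

Three limitations suggest future work. First, our lower bounds assume vertex-transitive networks and stepsizes that depend only on the update type. Personalized stepsizes and irregular graphs may behave better. Second, the objective in Lemma \ref{lem:hess} depends on the horizon. The lower bounds on $\Tg(\mathrm N)$ and $\Tg(\mathrm P)$ therefore concern uniform guarantees, and not the eventual rate on one smooth problem. Third, it would be useful to interpolate between the two columns of Table \ref{tab} in terms of the Hessians' Lipschitz constant and the initial error.

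\appendices
\section{Proof of Lemmas}
\subsection{Proof of Lemma \ref{lem:fixed}}
\begin{proof}
Write $x$ for $x^k-x^*$. Since $K$ and $W$ have the same range, $W(\lambda^k-\lambda^*)=Kv$ for a unique $v$ in that range. Let $M$ be the average of $\nabla^2f+\mu W$ on the segment from $x^*$ to $x^k$. It satisfies the same hypotheses. With $r=x^+-x$, the iteration is
\[
Dr=-Mx-Kv,\qquad v^+=v+\Pi x .
\]
For a small absolute constant $t>0$, let $\theta=t/T_0\le t$ and
\begin{align*}
V&=\|x+\theta v\|_D^2+\|x+v\|_K^2,\\
S&=\|x\|_M^2+\theta\|v\|_K^2+\|r\|_D^2 .
\end{align*}
Expanding and using $\ip vr_K=-\|r\|_D^2-\ip xr_M$, we get
\begin{align*}
V^+-V={}&-2\|x\|_M^2-2\ip xr_M-\|r\|_D^2-2\theta\|v\|_K^2\\
&+3\|x\|_K^2+4\ip xr_K+\|r\|_K^2\\
&-2\theta\ip vx_M+2\theta\ip{x+\theta v+r}{\Pi x}_D\\
&+\theta^2\|\Pi x\|_D^2 .
\end{align*}
Since $2|\ip xr_M|\le\frac43\|x\|_M^2+\frac34\|r\|_D^2$, the first line is at most $-S/4$. The second is at most $5\|x\|_K^2+3\|r\|_K^2\le S/10$. The hypotheses give $\|v\|_D^2\le T_0\|v\|_M^2\le T_0^2\|v\|_K^2$. Hence $\theta|\ip vx_M|\le\sqrt t\,S$, and each of $\theta\|x+\theta v\|_D^2$, $\theta\|r\|_D^2$, and $\theta\|\Pi x\|_D^2$ is at most $2tS$. For small $t$, we conclude that $V^+-V\le-S/8$ and $\theta V\le3S$. Thus $V^+\le(1-\theta/24)V$.

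Finally, $\theta\|v\|_D\le t\|v\|_K$ and $\|x\|_K\le\|x\|_D/7$, so $V\asymp\|x\|_D^2+\|v\|_K^2$. Converting this norm to $E^k$ proves the lemma.
\end{proof}

\subsection{Proof of Lemmas \ref{lem:scalar} and \ref{lem:modes}}
We first record a fact about a real polynomial
\[
\textstyle\prod_{j=1}^r(p+t_j)=p^r+c_1p^{r-1}+\dots+c_r .
\]
If all $|1-t_j|\le1$, then $|t_j|\le2$ and $|t_j|^2\le2\re t_j$. Therefore
\begin{equation}\label{roots1}
c_1\le2r,\qquad c_2\le\tfrac{r-1}2\textstyle\sum_j|t_j|^2\le(r-1)c_1 .
\end{equation}
If all $|1-t_j|\le1-1/T$, then $|t_j|\ge1/T$, so
\begin{equation}\label{roots2}
c_{r-1}/c_r=\textstyle\sum_j1/t_j\le rT .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
The iteration splits over the eigenvectors of $W_0$. The consensus part of $x$ is multiplied by $1-\alpha h$, which gives the first inequality. For an eigenvalue $w>0$ of $W_0$, the iteration has eigenvalues $1+p$, where
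\[
p^2+\alpha(h+\mu w)p+\alpha\beta w^2=0 .
\]
Their moduli are at most $1-1/T$. Apply \eqref{roots1} with $w=1$ and \eqref{roots2} with $w=1/\chi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:modes}]
For $j=1,2$, let the columns of $U_j$ be an orthonormal basis of the eigenspace of $w_j$. The projector $U_jU_j^\top$ commutes with every permutation preserving $W_0$, so its diagonal is constant. After scaling $U_j$, its rows $u_{j,i}^\top$ are unit vectors. Let $B_i$ have the columns $(u_{1,i},0)$ and $(0,u_{2,i})$, and set $H_i=B_i\hat HB_i^\top+s(I-B_iB_i^\top)$. Both identities follow, and so does $(H_i+\mu I)^{\pm1}B_i=B_i(\hat H+\mu I)^{\pm1}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hess}}
\begin{proof}
Fix a finite horizon. By continuity, we may assume that all $x_i^0\ne0$, and that all $h_k$ and all eigenvalues of the $H_i$ lie in $(s,\ell)$. Call a smooth function \emph{interior} if the spectrum of its Hessian lies in $(s,\ell)$ everywhere.

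We first modify an interior function $g$ near a point $\bar x$. For any $\delta>0$, there is a smooth $\phi:\RR^d\to[0,1]$ that equals one near zero, is supported in the unit ball, and satisfies $\|y\|\|\nabla\phi(y)\|+\|y\|^2\|\nabla^2\phi(y)\|\le\delta$. A slowly varying function of $\log\|y\|$ will do. With $y=x-\bar x$ and $h\in(s,\ell)$, add to $g$ the function
\[
\phi(y/r)\Big[\tfrac12y^\top\big(hI-\nabla^2g(\bar x)\big)y+\ip\xi y\Big].
\]
At $\bar x$, the Hessian becomes $hI$ and the gradient moves by $\xi$. Choose $\delta$ and $r$ small, and then $\xi$ small. On the ball $\|y\|\le r$, the new Hessian is then arbitrarily close to the segment between $\nabla^2g(\bar x)$ and $hI$. So the new function is interior, and the uniform change in its gradient is as small as we wish.

Now start from the given quadratics and run the method. Suppose that $x_i^k$ differs from $0,x_i^0,\dots,x_i^{k-1}$. Modify $f_i$ at $\bar x=x_i^k$ with $h=h_k$, in a ball that excludes those points. The earlier steps do not change. Since $x_i^{k+1}$ is an invertible affine function of $\xi$, we can choose $\xi$ so that it avoids $0,x_i^0,\dots,x_i^k$. Continue to the horizon.

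The final objective lies in $\cF$, and it still has $x^*=0$ and $W\lambda^*=0$. Its trajectory satisfies \eqref{rate} and uses the prescribed matrices. Letting the changes in the gradients tend to zero proves the lemma.
\end{proof}

\section{Proof of Propositions}
\subsection{Proof of Proposition \ref{prop:robust}}
\begin{proof}
We take $a\le1/50$ and $C_0\ge2$. Until they are fixed below, implied constants do not depend on them. Put
\[
\delta=\frac\ell\mu,\quad\sigma=\frac{as}\mu,\quad L=a\delta,\quad\gamma=\frac a\chi,\quad\Gamma=1+\sqrt{L/\gamma}.
\]
Since $\mu\ge\chi\sqrt{s\ell}$, we have $\sigma\le\gamma$ and $\sigma L\le\gamma^2$.

\vskip2pt
\noindent\textit{Truncation.} Lemma \ref{lem:fixed} applies to $D=(\mu/a)I$ and $Q=a\mu I$ with $T_0=2/\sigma$. Indeed, $50K\preceq M\preceq D\preceq M/\sigma$, $\Pi D\Pi\preceq M/\gamma$, and
\[
\Pi M\Pi\preceq(\chi^2\ell+\chi\mu)W^2=(L/\gamma^2+1/\gamma)K .
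\]
With these matrices, the error decays at least like $e^{-2c\sigma k}$ for an absolute $c>0$. Let $\rho=\min\{a,c\}\sigma$. Then
\begin{equation}\label{small}
\rho/\sigma,\ \ \rho/\gamma,\ \ \rho L/\gamma^2\le a,\qquad\rho\Gamma/\gamma\le2a .
\end{equation}
After an arbitrary finite horizon, we replace $P^k,Q^k$ by $D^{-1},Q$. This makes all sums below finite. Our bounds will not depend on the horizon, so they apply to the original sequence.

\vskip2pt
\noindent\textit{Normalization.} From now on, $x^k$ denotes $x^k-x^*$. Let $A=aW$, $y^k=\Pi(\lambda^k-\lambda^*)/\mu$, and
\[
\psi(x)=\tfrac a\mu\big[f(x^*+x)-f(x^*)-\ip{\nabla f(x^*)}x\big].
\]
This function is $\sigma$-strongly convex and $L$-smooth. The positive eigenvalues of $A$ lie in $[\gamma,a]$. With $h^k=\nabla\psi(x^k)$, $u^k=Ax^k$, and $q^k=x^k-x^{k+1}$, iteration \eqref{dish} reads
\[
q^k=h^k+u^k+Ay^k+e_1^k,\qquad y^{k+1}-y^k=u^k+e_2^k .
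\]
For $k\ge0$ we have $\|e_1^k\|\le\delta\|q^k-e_1^k\|$, so $\|e_1^k\|\le2\delta\|q^k\|$, and $\|e_2^k\|\le\delta\|u^k\|$. Set $x^k=y^k=0$ for $k<0$. The equations then hold for all integers $k$, with $e_1^{-1}=-x^0$, $e_2^{-1}=y^0$, and all earlier errors zero.

Let $z=e^{-\rho+i\omega}$ and $p=z-1\neq0$. A letter without a superscript denotes a transform, as in $x=\sum_kx^kz^{-k}$, and $\int$ denotes the average over $\omega\in[-\pi,\pi]$. Thus $\int\|x\|^2=\sum_ke^{2\rho k}\|x^k\|^2$, and
\begin{equation}\label{freq}
q=-px=h+u+Ay+e_1,\qquad py=u+e_2 .
\end{equation}
Write $\|e\|^2=\|e_1\|^2+\|e_2\|^2$ and define
\[
U=\textstyle\int(\|q\|^2+\|u\|^2),\qquad R=\int\|e\|^2 .
\]
With $R_0=\|x^0\|^2+\|y^0\|^2$, we have
\begin{equation}\label{loop}
R\le R_0+4\delta^2U .
\end{equation}
Our goal is the reverse estimate $U\lesssim\Gamma^2R$.

\vskip2pt
\noindent\textit{The multiplier.} With $J=\lceil1/\rho\rceil$, define
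\[
m(\omega)=\rho+\sum_{j=1}^J\frac{\cosh\rho j-\cos\omega j}{j^2}.
\]
The series $\sum_{j\ge1}(1-\cos\omega j)/j^2$ equals $\pi|\omega|/2-\omega^2/4$, and its tail beyond $J$ is at most $2\rho$. Also, $0\le\cosh\rho j-1\le\rho^2j^2$ for $j\le J$. Hence $m\asymp\rho+|\omega|\asymp|p|\le2$.

Let $\mathfrak q$ be a real quadratic form that is nonnegative on all pairs $(x-x',\nabla\psi(x)-\nabla\psi(x'))$, extended to complex vectors as a Hermitian form. We have $2(\cosh\rho j-\cos\omega j)=e^{\rho j}|z^j-1|^2$. Parseval's identity gives
\[
\textstyle\int|z^j-1|^2\mathfrak q(x,h)=\sum_ke^{2\rho k}\mathfrak q(x^{k+j}-x^k,h^{k+j}-h^k),
\]
which is nonnegative. Since $\nabla\psi(0)=0$, it follows that $\int m\,\mathfrak q\ge\rho\int\mathfrak q\ge0$. We apply this to $\ip hx$, $\ip hx-\sigma\|x\|^2$, and $L\ip hx-\|h\|^2$. In terms of
\[
\cD=\textstyle\int m\big(\re\ip hx+\|x\|_A^2\big),
\]
we obtain
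\begin{equation}\label{iqc}
\begin{gathered}
\textstyle\int m\|x\|_A^2\le\cD,\qquad\rho\int\re\ip hx\le\cD,\\
\textstyle\sigma\int m\|x\|^2\le\cD,\qquad\int m\|h\|^2\le L\cD .
\end{gathered}
\end{equation}

\vskip2pt
\noindent\textit{Bounding $q$.} By \eqref{freq}, $|\ip q{Ay}|=|\ip u{u+e_2}|$. Taking the inner product of the first equation with $q$ and using Young's inequality, we get
\begin{equation}\label{qbound}
\|q\|^2\le2\re\ip qh+O\big(\|u\|^2+\|e\|^2\big).
\end{equation}
In particular, $\|q\|^2\lesssim\|h\|^2+\|u\|^2+\|e\|^2$. Since $L\le a$ and $\|u\|^2\le a\|x\|_A^2$, \eqref{iqc} yields
\begin{equation}\label{mq}
\textstyle\int m(\|q\|^2+\|u\|^2)\lesssim a\cD+R .
\end{equation}
Smoothness gives $\ip{q^k}{h^k}\le\psi(x^k)-\psi(x^{k+1})+\frac L2\|q^k\|^2$. We sum with weights $e^{2\rho k}$ and use $0\le\psi(x^k)\le\ip{h^k}{x^k}$ to find
\[
\textstyle\int\re\ip qh\le2\rho\int\re\ip hx+\frac L2\int\|q\|^2 .
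\]
Together with \eqref{iqc} and \eqref{qbound}, this shows
\begin{equation}\label{intq}
\textstyle\int\|q\|^2\lesssim\cD+R+\int\|u\|^2 .
\end{equation}

\vskip2pt
\noindent\textit{Bounding $u$.} At each frequency, let $\bar x$ be the projection of $x$ onto the eigenspaces of $A$ with eigenvalues at least $|p|$, and let $\bar u=A\bar x$. Then
\begin{gather*}
\|u-\bar u\|^2\le|p|\|x\|_A^2,\qquad|p|\|\bar x\|\le\|\bar u\|,\\
\max\{|p|,\gamma\}\|\bar x\|^2\le\|x\|_A^2 .
\end{gather*}
Eliminating $y$ from \eqref{freq} gives $Au=-p^2x-pu-ph-pe_1-Ae_2$. Its inner product with $\bar x$ yields
\[
\|\bar u\|^2\le2|p|\|x\|_A^2+\frac{|p|}{\sqrt\gamma}\|x\|_A\|h\|+2\|\bar u\|\|e\| .
\]
By $|p|\asymp m$, the Cauchy--Schwarz inequality, and \eqref{iqc}, we get $\int\|u\|^2\lesssim\Gamma\cD+R$. With \eqref{intq},
\begin{equation}\label{U}
U\lesssim\Gamma\cD+R .
\end{equation}

\vskip2pt
\noindent\textit{Bounding $\cD$.} Take the real inner products of the equations in \eqref{freq} with $x$ and $y$. The coupling terms cancel, leaving
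\begin{multline*}
\re\ip hx+\|x\|_A^2=-(\re p)(\|x\|^2+\|y\|^2)\\
-\re\ip x{e_1}+\re\ip y{e_2}.
\end{multline*}
Since $|1+p|=e^{-\rho}$, we have $-\re p\le|p|^2/2+\rho$. Multiply by $m$ and integrate. Using $|p|\|x\|=\|q\|$, $|p|\|y\|=\|u+e_2\|$, and \eqref{mq}, we get
\[
\cD\lesssim a\cD+R+\sqrt{UR}+\rho\textstyle\int m(\|x\|^2+\|y\|^2).
\]
By \eqref{small} and \eqref{iqc}, $\rho\int m\|x\|^2\le a\cD$. For $y$, we use $py=u+e_2$ when $|p|\ge\gamma$, and $\gamma\|y\|\le\|Ay\|=\|q-h-u-e_1\|$ otherwise. In both cases,
\[
m\|y\|^2\lesssim\frac{\|q\|^2+\|u\|^2+\|e\|^2}\gamma+\frac{m\|h\|^2}{\gamma^2}.
\]
Thus \eqref{small}, \eqref{iqc}, and \eqref{U} give $\rho\int m\|y\|^2\lesssim a\cD+R$. We now fix $a$ small enough to absorb the terms $a\cD$, and obtain $\cD\lesssim R+\sqrt{UR}$. Substituting into \eqref{U} proves $U\lesssim\Gamma^2R$.

\vskip2pt
\noindent\textit{Conclusion.} The bound $\mu\ge C_0\ell\chi^{1/3}$ gives
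\[
\delta^2\Gamma^2\le2\delta^2+2\delta^3\chi\le4/C_0^2 .
\]
For a large absolute $C_0$, \eqref{loop} therefore implies $R\le2R_0$. Since $|p|\gtrsim\rho$, \eqref{freq} yields
\[
\textstyle\sum_ke^{2\rho k}(\|x^k\|^2+\|y^k\|^2)\lesssim(U+R)/\rho^2\lesssim\Gamma^2R_0/\rho^2 .
\]
As $\rho\asymp s/\mu$, this is \eqref{rate}, with $C$ polynomial in $\kappa$ and $\chi$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:res}}
\begin{proof}
We construct a weakly damped oscillation and then choose the steps so that they feed it.

\vskip2pt
\noindent\textit{Scales.} Let $v=\mu/\chi$, $\vartheta=c_0\epsilon^2$, and $\Omega_0^2=\beta/(\alpha\chi^2)$. From \eqref{nec} and $T\le\vartheta\kappa\chi$,
\[
\frac s{2\vartheta}\le\frac\beta\chi\le s+v,\qquad\frac v4\le\frac1{\alpha\chi}\le\vartheta\ell .
\]
For $c_0\le1/4$, these inequalities imply
\begin{equation}\label{scales}
s\le v\le4\vartheta\ell,\qquad\frac{sv}{8\vartheta}\le\Omega_0^2\le8\vartheta^2\ell^2 .
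\end{equation}
Put $B=10^6$ and $\tau=\min\{1/2,\epsilon\Omega_0/(Bv)\}$. We claim that, for a small absolute $c_0$,
\begin{equation}\label{damp}
\max\{v\tau^2,\ s,\ \Omega_0^2/\ell\}\le\epsilon\tau\Omega_0/B .
\end{equation}
For $v\tau^2$, this follows from the definition of $\tau$. For the other two terms, note that $\epsilon\tau\Omega_0=\min\{\epsilon\Omega_0/2,\epsilon^2\Omega_0^2/(Bv)\}$, while \eqref{scales} gives
\begin{align*}
s&\le\min\{\sqrt{8c_0}\,\epsilon\Omega_0,\ 8c_0\epsilon^2\Omega_0^2/v\},\\
\Omega_0^2/\ell&\le\min\{3c_0\epsilon\Omega_0,\ 4c_0\epsilon^2\Omega_0^2/v\}.
\end{align*}

\vskip2pt
\noindent\textit{The Hessians.} Let $\tau'=\sqrt{1-\tau^2}$, and take an orthonormal basis $q_1,q_2$ with $(0,1)^\top=\tau q_1+\tau'q_2$. For $m_1=s+2v\tau^2$ and $\Lambda\in\{\ell/16,\ell/8\}$, define
\[
\hat H=m_1q_1q_1^\top+\Lambda q_2q_2^\top-\mu\hat W .
\]
We have $0\preceq\mu\hat W\preceq2v\tau^2q_1q_1^\top+2vq_2q_2^\top$. Also $m_1\le s+2v\le\Lambda$ for small $c_0$. So $sI\preceq\hat H\preceq\ell I$. The two values of $\hat H_{22}$ differ by $\tau'^2\ell/16\ge\ell/22$.

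\vskip2pt
\noindent\textit{The dynamics.} Let $(\alpha_k,\beta_k)$ be the steps at time $k$. Write the two possible values of $\beta_k/(\alpha_k\chi^2)$ as $\Omega^2(1+\sigma_k)$ with $\sigma_k=\pm\eta$. The hypothesis gives $\Omega_0/2\le\Omega\le2\Omega_0$ and $\epsilon/101\le\eta\le3/5$. Set $\omega=\tau\Omega$ and $m_2=\Omega^2/\Lambda$. By \eqref{damp}, $m_1\le6\epsilon\omega/B$ and $m_2\le128\epsilon\omega/B$. Hence
\begin{equation}\label{gain}
5m_1+20m_2\le\epsilon\omega/300\le\eta(1-\eta)\omega .
\end{equation}
For the primal-dual state $(\xi,\nu)$, use the coordinates $\zeta_1=\Omega\ip{q_1}\xi$, $\zeta_2=\nu_2/\chi$, and $\zeta_3=\Lambda\ip{q_2}\xi$. Then
\begin{align*}
\zeta_1^+&=\zeta_1-\alpha_k(\omega\zeta_2+m_1\zeta_1),\\
\zeta_2^+&=\zeta_2+\alpha_k(1+\sigma_k)(\omega\zeta_1+\tau'm_2\zeta_3),\\
\zeta_3^+&=(1-\alpha_k\Lambda)\zeta_3-\alpha_k\Lambda\tau'\zeta_2 .
\end{align*}
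We choose $\sigma_k=\eta$ if $\zeta_1\zeta_2\ge0$, and $\sigma_k=-\eta$ otherwise.

\vskip2pt
\noindent\textit{A nondecreasing function.} Let $r^2=\zeta_1^2+\zeta_2^2$ and
\[
\Phi=r^4+\eta\,\zeta_1\zeta_2(\zeta_1^2-\zeta_2^2).
\]
The Hessian of the first term is at least $4r^2I$, and that of the second has norm $3\eta r^2$. So $\Phi$ is convex. Direct differentiation gives $\|\nabla\Phi\|\le5r^3$ and
\begin{align*}
\zeta_1\partial_2\Phi-\zeta_2\partial_1\Phi&=\eta(r^4-8\zeta_1^2\zeta_2^2),\\
\sigma_k\zeta_1\partial_2\Phi&\ge4\eta r^2|\zeta_1\zeta_2|-\eta^2r^4\ge8\eta\zeta_1^2\zeta_2^2-\eta^2r^4 .
\end{align*}
By convexity and $r^3|\zeta_3|\le r^4+\zeta_3^4$,
\[
\frac{\Phi^+-\Phi}{\alpha_k}\ge\big(\eta(1-\eta)\omega-5m_1\big)r^4-10m_2(r^4+\zeta_3^4).
\]
Since $\alpha_k\le2\alpha\le8/\ell$, we have $\alpha_k\Lambda\le1$. Jensen's inequality then gives $(\zeta_3^+)^4-\zeta_3^4\le\alpha_k\Lambda(r^4-\zeta_3^4)$. By \eqref{gain}, the function $\Phi-10m_2\zeta_3^4/\Lambda$ never decreases. Starting from $\zeta=(1,0,0)$, it stays at least one. Hence $\zeta^k\not\to0$, and so $E^k\not\to0$.
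\end{proof}

\section{Proof of Theorem \ref{thm:q}}
\begin{proof}
\textit{Upper bounds.} We apply Lemma \ref{lem:fixed} with
\[
a_G=\frac1{\ell+\mu},\quad a_N=1,\quad b_G=\frac\mu{50},\quad b_N=\frac\mu{50(\ell+\mu)} .
\]
The matrices are fixed for DISH-G on $\cF$, and for DISH-P and DISH-N on a quadratic with Hessian $H$. In every case, $50K\preceq\mu W^2\preceq M\preceq D$ and $\Pi D\Pi\preceq\chi(1+\ell/\mu)M$. Moreover, $D\preceq(\kappa+\mu/s)M$ for DISH-G, and $D\preceq(1+\mu/s)M$ for the other two.

For a gradient-type dual update,
\[
\Pi M\Pi\preceq(\chi^2\ell+\chi\mu)W^2=50(\chi^2\ell/\mu+\chi)K .
\]
The choice $\mu=\chi\sqrt{s\ell}$ proves the bounds for DISH-G and DISH-P.

For DISH-N, take $v$ in the range of $W$ and let $u=Wv$. Then $\|v-u\|\le(\chi-1)\|u\|$ and $\ip v{Wv}\le\chi\|u\|^2$. Hence
\begin{align*}
\|v\|_M^2&\le2\|u\|_H^2+\big(2\ell(\chi-1)^2+\mu\chi\big)\|u\|^2\\
&\le\big(2+\chi+2(\chi-1)^2\ell/\mu\big)\|u\|_D^2 .
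\end{align*}
Since $\|u\|_D^2=50(1+\ell/\mu)\|v\|_K^2$, the lemma applies with
\[
T_0\lesssim\frac\mu s+\chi+\frac{\chi^2\ell}\mu+\frac{(\chi-1)^2\ell^2}{\mu^2}.
\]
Choosing $\mu/s=(\kappa(\chi-1))^{2/3}+\chi\sqrt\kappa$ gives $T_0\lesssim\mu/s$.

\vskip2pt
\noindent\textit{Lower bounds.} Let $T$ be admissible on $\cF_{\mathrm q}$. For all three variants, Lemma \ref{lem:scalar} with $h=s$ gives
\begin{equation}\label{muT}
s+\mu\le4sT .
\end{equation}
For DISH-G and DISH-P it also gives $b_G\le s+\mu$. With $h=\ell$, we get $\chi^2\ell\le2Tb_G\le8sT^2$. For DISH-G, moreover, $T\ge1/(a_Gs)\ge\kappa/4$.

For DISH-N, we use Lemma \ref{lem:modes}. Let $\hat H$ have the eigenvalue $\ell$ on $(1,1)^\top$ and the eigenvalue $s$ on $(1,-1)^\top$. Put $D=\hat H+\mu I$, $M=\hat H+\mu\hat W$, and $K=b_N\hat WD\hat W$. The reduced iteration has eigenvalues $1+p$, where
\[
\det\big(p^2I+p\,a_ND^{-1}M+a_ND^{-1}K\big)=0 .
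\]
This quartic has $c_1=a_N\tr(D^{-1}M)\le2a_N$ and $c_2\ge a_N\tr(D^{-1}K)$. If $K$ is invertible, then $c_3/c_4=\tr(K^{-1}M)$.

First take $\hat W=\diag\{0,1\}$. One eigenvalue equals one, as $\nu_1$ does not feed back, and the others lie in the unit disk by \eqref{rate}. In the eigenbasis of $\hat H$, the off-diagonal entries of $\hat W$ have modulus $1/2$. So \eqref{roots1} gives
\begin{equation}\label{bN}
\frac{b_N(\ell+\mu)}{4(s+\mu)}\le\tr(D^{-1}K)\le6 .
\end{equation}
Lemma \ref{lem:scalar} with $h=\ell$ now yields $\chi^2\ell\le2Tb_N(\ell+\mu)\le192sT^2$.

If $\chi>1$, take next $\hat W=\diag\{1/\chi,1\}$. In the same basis, the off-diagonal entries of $\hat W^{-1}$ have modulus $(\chi-1)/2$. By \eqref{roots2} and \eqref{bN},
\[
4T\ge\tr(K^{-1}\hat H)\ge\frac{\ell(\chi-1)^2}{4b_N(s+\mu)}\ge\frac{\ell^2(\chi-1)^2}{96(s+\mu)^2}.
\]
With \eqref{muT}, this gives $T^3\gtrsim\kappa^2(\chi-1)^2$.
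\end{proof}

\section{Proof of Theorem \ref{thm:g}}
\begin{proof}
Since $I\preceq D_i^k/\mu\preceq(1+\ell/\mu)I$, both types satisfy the hypothesis of Proposition \ref{prop:robust} under \eqref{tuning}. This proves all the upper bounds.

Let $T$ be admissible in one of the four cases. Theorem \ref{thm:q} gives $T\gtrsim\chi\sqrt\kappa$, where for DISH-S we use the all-gradient schedule. This suffices if $\kappa<2$. For $\kappa\ge2$, we will show that \eqref{nec} holds for some $(\alpha,\beta)$ and that $T>c_0\epsilon^2\kappa\chi$. Then $T\ge1/(\alpha s)\ge\kappa/(4\epsilon)$, and so $T^3\ge c_0\kappa^3\chi/16$, as required.

\vskip2pt
\noindent\textit{DISH-N and DISH-P on $\cF$.} Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be the scalar steps in Lemma \ref{lem:hess} for $h_k=\ell$ and $h_k=\ell/2$. The constant sequence $h_k=\ell$ and Lemma \ref{lem:scalar} give \eqref{nec}. Let
\[
t=\frac{\ell+\mu}{\ell/2+\mu}\in[1+\epsilon/2,2].
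\]
Then $\alpha'=t\alpha$. The quotient of $\beta/\alpha$ by $\beta'/\alpha'$ is $t^2$ for DISH-N and $t$ for DISH-P. If $T\le c_0\epsilon^2\kappa\chi$, Proposition \ref{prop:res} and Lemma \ref{lem:modes} produce a nonconvergent trajectory. This contradicts Lemma \ref{lem:hess}.

\vskip2pt
\noindent\textit{DISH-S on $\cF_{\mathrm q}$, and hence on $\cF$.} The all-gradient schedule gives \eqref{nec} with $(\alpha,\beta)=(a_G,b_G)$. Suppose that $T\le c_0\epsilon^2\kappa\chi$, and realize the two matrices of Proposition \ref{prop:res} by Lemma \ref{lem:modes}. Keep all primal updates gradient-type. Since $\hat W=\diag\{0,1/\chi\}$, a Newton-type dual update by all agents acts on $(\xi,\nu_2)$ as the scalar step $\beta_N=b_N(\hat H_{22}+\mu)$.

The two values of $\beta_N$ have a ratio of at least $1+\epsilon/22>(1+\epsilon/50)^2$. For one of the matrices, therefore, the interval between $\beta$ and $\beta_N$ contains a number $\beta'=\beta(1+\epsilon/50)^{\pm1}$. The iteration matrix for $(\alpha,\beta')$ is a convex combination of those for $(\alpha,\beta)$ and $(\alpha,\beta_N)$. Expanding products and using that $E^k$ is a norm of $(\xi,\nu_2)$, we see that \eqref{rate} holds for every sequence from $\{(\alpha,\beta),(\alpha,\beta')\}$. This contradicts Proposition \ref{prop:res}.
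\end{proof}

\section{Proof of Corollary \ref{cor}}
\begin{proof}
By Theorems \ref{thm:q} and \ref{thm:g}, the two ratios have the orders
\[
1+\kappa^{1/6}\frac{(\chi-1)^{2/3}}\chi\quad\text{and}\quad1+\min\Big\{\chi^{1/3},\frac{\sqrt\kappa}{\chi^{2/3}}\Big\}.
\]
The fraction in the first expression is at most one. It has order $(\chi-1)^{2/3}$ for $\chi\le2$ and order $\chi^{-1/3}$ for $\chi\ge2$. The minimum in the second expression is largest at $\chi=\sqrt\kappa$, where it equals $\kappa^{1/6}$. All the claims follow.
\end{proof}

\end{document}
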